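# Optimal Sample Complexity of Non-Orthogonal Quantum Eigensolver Energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-orthogonal quantum eigensolver (NOQE) diagonalizes a Hamiltonian in the span of $M$ reference states. Measuring each reference on its own, as in shadow tomography, yields all matrix elements at a total cost essentially linear in $M$. We ask what it costs to obtain the *energy*, and determine the answer up to constant factors. Let $d$ be the dimension of the state space, $\gamma$ a lower bound on the overlap eigenvalues, and $\epsilon$ the target error. With separate measurements, the optimal number of copies of each reference is $\Theta\big(M/(\gamma\epsilon^2)+\sqrt{Md}/(\gamma\epsilon)\big)$. A nonadaptive single-copy protocol attains this, and no use of local quantum memory and classical communication does better. Joint measurements remove exactly the second term. The best total cost is therefore quadratic in $M$, while pairwise Hadamard tests need $\Theta\big(M^3/(\gamma^2\epsilon^2)\big)$ shots.

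## I. Introduction

Subspace methods estimate molecular energies by measuring a small Hamiltonian matrix and overlap matrix on a quantum computer and diagonalizing them classically. In the NOQE [1, 2], the subspace is spanned by $M$ correlated reference states, and each matrix element comes from a Hadamard test on a pair of references. The main expense is the number of circuit repetitions.

Ren et al. [3] removed the need to prepare pairs. They take classical shadows [4] of each reference and of its superpositions with the vacuum, and combine the data classically. At fixed accuracy per matrix element, this reduces the scaling of the cost from $M^2$ to $M$. However, the energy is an extreme eigenvalue. It accumulates errors from all $M^2$ elements, and small overlap eigenvalues amplify them. It is therefore natural to ask whether the linear scaling, or any saving, survives diagonalization.

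Earlier analyses address parts of this question. For Hadamard tests, perturbation theory gives upper bounds [5, 6]. The best is that of Kang and Whaley [7], namely $O(M/\epsilon^2)$ shots per element at bounded condition number. For two separately measured states, Anshu, Landau and Liu [8] proved that the squared overlap costs $\Theta(1/\epsilon^2+\sqrt d/\epsilon)$ copies, and Arunachalam and Schatzki [9] treated squared matrix elements of an observable. We know of no earlier lower bound that determines how the cost of the energy depends on $M$ or on the conditioning.

In this work we find the optimal cost as a function of all four parameters, for three measurement models. Linear scaling is impossible in all of them. Nevertheless, in moderate dimension separate measurements save a factor $M/\gamma$ over Hadamard tests, and no measurement of copies saves more. The main technical result is the lower bound $\sqrt{Md}/(\gamma\epsilon)$. It rests on an exact correspondence between separately measured random references and squeezed light.

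Section II defines the models and states the main theorem. Section III gives the optimal separate protocol, and Section IV explains the lower bounds. Section V compares the costs, Section VI treats preparation noise, and Section VII concludes. The proofs are in the appendices.

## II. NOQE Framework and Measurement Models

We first fix the estimation task, then the allowed measurements, and then state their sample complexities.

### A. The estimation task

Let $|0\rangle$ be the $N$-qubit vacuum. Let $\mathcal K$ be the span of $d$ other computational basis states, for example a particle-number sector. The Hamiltonian $\hat H$ on $\mathcal K$ is known and is rescaled so that $\|\hat H\|\le1$. The references are unknown unit vectors in $\mathcal K$, forming the columns of $\Psi=(\psi_1,\dots,\psi_M)$. Put

$$H=\Psi^\dagger\hat H\Psi,\qquad S=\Psi^\dagger\Psi .$$

The NOQE energies $E_1\le\dots\le E_M$ solve $Hc=ESc$. The task is to estimate $E_1$ to additive error $\epsilon$ with probability at least $2/3$, for every $\Psi$ with $S\ge\gamma I$. Protocols may depend on $\hat H$, and costs refer to the worst $\hat H$.

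### B. Measurement models

A *copy* of reference $i$ is a state $\alpha|0\rangle+\beta|\psi_i\rangle$, where the protocol chooses $\alpha,\beta$, possibly adaptively. This includes all states used in Ref. [3].

- A **joint protocol** receives at most $n$ copies of each reference and processes them arbitrarily.
- A **separate protocol** keeps the copies of each reference in their own laboratory. The laboratories have unlimited quantum memory and exchange any number of classical messages (LOCC).
- A **Hadamard protocol** receives $\nu$ shots for the real part and for the imaginary part of every entry of $H$ and $S$, and processes them arbitrarily. A shot is an independent $\pm1$ variable with the corresponding mean. This idealization omits the overhead of a Pauli decomposition.

### C. Sample complexity

**Theorem 1.** *Let $M\ge4$, $d\ge2M$, $0<\gamma\le1/16$ and $0<\epsilon\le1/800$. The least sufficient values of $n$ and $\nu$ are*

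$$n_{\rm sep}=\Theta\!\left(\frac{M}{\gamma\epsilon^2}+\frac{\sqrt{Md}}{\gamma\epsilon}\right),\qquad n_{\rm joint}=\Theta\!\left(\frac{M}{\gamma\epsilon^2}\right),\qquad \nu_{\rm Had}=\Theta\!\left(\frac{M}{\gamma^2\epsilon^2}\right),$$

*with absolute constants. The protocols attaining these bounds estimate all $M$ energies simultaneously.*

## III. Applying Vector Shadows to NOQE

The optimal separate protocol estimates the vectors $\psi_i$ themselves. Reading amplitudes against the vacuum goes back to Ref. [10], and unbiased vector estimators appear in Ref. [11]. Our snapshot is a randomized version of the equatorial readout of Ref. [12]. The new step is a sharp operator-norm analysis of the resulting eigenvalue problem.

### A. Data acquisition

Put $q=\lceil\log_2 2M\rceil$. One snapshot of reference $i$ is taken as follows.

1. Prepare $|\psi_i^R\rangle=(|0\rangle+|\psi_i\rangle)/\sqrt2$.
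2. Draw a fresh function $f:\{0,1\}^N\to\mathbb Z_4$ with uniform, $(2q+3)$-wise independent values. Apply $|x\rangle\mapsto \mathrm i^{-f(x)}|x\rangle$.
3. Apply a Hadamard gate to every qubit and measure, obtaining a string $b$.
4. With $s_x=\mathrm i^{f(x)}(-1)^{b\cdot x}$, record

$$X=2\bar s_0\sum_{|x\rangle\in\mathcal K}s_x|x\rangle .$$

For $f$ one may take two output bits of a random polynomial of degree at most $2q+2$ over $\mathbb F_{2^N}$. This needs $O(N^2\log M)$ gates, using ancillas. The measurement does not depend on $\hat H$.

### B. Postprocessing

Take two independent batches of $n$ snapshots per reference. Their averages form $d\times M$ matrices $\tilde\Psi$ and $\tilde\Psi'$. Define

$$\tilde H=\tfrac12\big(\tilde\Psi^\dagger\hat H\tilde\Psi'+\text{h.c.}\big),\qquad \tilde S=\tfrac12\big(\tilde\Psi^\dagger\tilde\Psi'+\text{h.c.}\big),$$

and solve $\tilde Hc=\tilde E\tilde Sc$. The classical time is polynomial in $n$, $M$, $N$ and $d$.

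### C. Sample complexity

The relevant error is

$$\eta=\max\big\{\|S^{-1/2}(\tilde H-H)S^{-1/2}\|,\ \|S^{-1/2}(\tilde S-S)S^{-1/2}\|\big\}.\tag{1}$$

If $\eta\le1/2$, every energy is correct to within $4\eta$ (Appendix A). Throughout, $C$ denotes an absolute constant whose value may change.

**Proposition 2.** *The vector-shadow estimator satisfies*

$$\mathbb E\,\eta\le C\left(\sqrt{\frac{M}{\gamma n}}+\frac{\sqrt{Md}}{\gamma n}\right).$$

The proof is in Appendix B.1. With Markov's inequality, this gives the upper bound on $n_{\rm sep}$.

The cost is linear in $1/\gamma$ because the first-order error contains an exact factor $\Psi$. That factor absorbs one $S^{-1/2}$ in Eq. (1), since $\Psi S^{-1/2}$ is an isometry. Independent errors in the matrix elements have no such factor.

## IV. Limits on Measurement Reduction

Each lower bound hides one low-energy combination of the references, in a random direction $u$. A typical matrix element then changes by only $O(\gamma\epsilon/M)$, while $E_1$ changes by more than $2\epsilon$.

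We first show that every allowed copy can be manufactured locally from a bosonic coherent state, at a cost of $O(\gamma)$ bosons per copy (Appendix C.1). The bosons serve only as a proof device. A second-moment calculation of the kind used in quantum spectrum testing [13] then gives the joint bound. Its classical analogue gives the Hadamard bound (Appendix C.2).

The term $\sqrt{Md}$ must use the separation between laboratories. We choose two groups of Gaussian random references with cross-correlation governed by a matrix $A$. The corresponding light is thermal. For a suitable covariance, its partial transpose is exactly an amplified *pure* squeezed state, with squeezing matrix proportional to $A$.

We then include a Haar-random unitary factor in $A$. This makes the squeezed state no more informative than one of its halves, for which the second moment is a ratio of determinants (Appendix C.3). The argument uses only positivity under partial transposition across the one cut between the groups.

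Partial transposition was used for Fisher-information bounds on weak thermal light by Tsang [14], and for property testing in Refs. [15, 16]. The reduction to one half uses the random purification channels of Refs. [17–19].

## V. Comparison of Measurement Costs

Table I lists the total numbers of shots or copies that follow from Theorem 1.

| Model | Optimal total cost of $E_1$ |
|---|---|
| Hadamard | $\Theta\big(M^3/(\gamma^2\epsilon^2)\big)$ |
| Separate | $\Theta\big(M^2/(\gamma\epsilon^2)+M^{3/2}\sqrt d/(\gamma\epsilon)\big)$ |
| Joint | $\Theta\big(M^2/(\gamma\epsilon^2)\big)$ |

*Table I. Total measurement cost in the three models.*

The first row shows that the $O(M)$ per-element bound of Ref. [7] cannot be improved in the worst case, even for the lowest energy. Separate measurements outperform Hadamard tests when $d\ll M^3/(\gamma\epsilon)^2$. They match joint measurements precisely when $d=O(M/\epsilon^2)$.

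The last two rows remain valid for unequal numbers of copies, provided these numbers are fixed in advance. Our hard instances have at most $M/2$ unknown references. These can be placed in the least-sampled positions, each of which receives at most twice the average number of copies.

## VI. The Protocol under Preparation Noise

Suppose the device prepares independent copies of an arbitrary state $\rho_i$ instead of $|\psi_i^R\rangle$, and that the readout is ideal. Let $\Pi$ project onto $\mathcal K$. The proof of Proposition 2 uses neither purity nor normalization of the references. It therefore applies unchanged to the vectors

$$\psi_i^{\rm eff}=2\Pi\rho_i|0\rangle,$$

with $\gamma>0$ a lower bound on the eigenvalues of their Gram matrix.

The protocol thus estimates the energies of an actual subspace. In particular, its result remains variational up to the statistical error $\epsilon$, whatever the preparation noise.

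Global depolarization only rescales each $\psi_i$. So does uniform amplitude damping applied after preparation, when $\mathcal K$ has fixed particle number. Such noise preserves the span and leaves the limiting energies unchanged. If all scale factors are at least $\kappa$, the cost grows by at most $\kappa^{-2}$. A similar cancellation is known for ratios of overlaps [10].

## VII. Summary and Outlook

We have determined the sample complexity of the NOQE energy in three models, with no logarithmic gaps. The total cost is at least quadratic in the number of references. Separate measurements attain this limit at high precision, and they reduce the dependence on conditioning from $\gamma^{-2}$ to $\gamma^{-1}$.

The lower bounds are worst-case statements about protocols that learn the references only from copies or shots. They leave room for savings from chemical structure, from a promised spectral gap, or from coherent use of the preparation circuits and their inverses [20]. They also cap the number of copies of each reference. We have not determined whether reallocating a total budget among the references during the experiment can help.

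## Appendix

Appendix A collects standard tools. Appendix B proves the upper bounds of Theorem 1, and Appendix C proves the lower bounds.

## Appendix A: Preliminaries

### A.1 Perturbation and concentration

Suppose $\eta\le1/2$ and $c^\dagger Sc=1$. Then $|c^\dagger Hc|\le1$, so

$$\left|\frac{c^\dagger\tilde Hc}{c^\dagger\tilde Sc}-c^\dagger Hc\right|\le\frac{2\eta}{1-\eta}\le4\eta .$$

The min–max principle gives $|\tilde E_j-E_j|\le4\eta$ for every $j$.

We use two standard consequences of the net argument [21]. First, let $W$ be a random $r\times M$ matrix such that $v^\dagger Wc$ has subgaussian norm at most $\sigma$ for all unit $v,c$. Then

$$(\mathbb E\|W\|^{j})^{1/j}\le C\sigma\sqrt{r+M+j}\qquad(j\ge1).\tag{2}$$

Second, for $r\ge k$, all singular values of an $r\times k$ standard complex Gaussian matrix lie within $C\sqrt k$ of $\sqrt r$ with probability at least $0.99$.

### A.2 The second-moment criterion

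Let $u,v$ be independent uniform unit vectors in $\mathbb C^k$, and put $t=|u^\dagger v|^2$. Then

$$\mathbb E\,t^j=\frac{j!}{k(k+1)\cdots(k+j-1)}\le \frac{j!}{k^j},$$

so $\mathbb E\,e^{kt/100}\le100/99$.

For states $\sigma_0>0$ and $\bar\sigma=\mathbb E_u\sigma_u$, Cauchy–Schwarz gives $\|\bar\sigma-\sigma_0\|_1^2\le\operatorname{Tr}(\bar\sigma^2\sigma_0^{-1})-1$. Hence

$$\operatorname{Tr}(\sigma_u\sigma_v\sigma_0^{-1})\le e^{kt/100}\ \text{ for all }u,v\quad\Longrightarrow\quad\tfrac12\|\bar\sigma-\sigma_0\|_1<0.06 .\tag{3}$$

The *bias* of a test is the difference of its acceptance probabilities under two hypotheses. It is at most their trace distance.

### A.3 Bosonic states and random purification

For a vector $z$, the coherent state is

$$|\mathrm{coh}(z)\rangle=e^{-\|z\|^2/2}\bigoplus_{j\ge0}z^{\otimes j}/\sqrt{j!}.$$

We write $\mathrm{coh}(z)$ for its projector and use the following facts [22].

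- Direct sums factorize: $\mathrm{coh}(z\oplus w)=\mathrm{coh}(z)\otimes\mathrm{coh}(w)$.
- An isometry $V$ induces a channel $\mathrm{coh}(z)\mapsto\mathrm{coh}(Vz)$.
- Heterodyne detection returns $z$ plus a standard complex Gaussian vector.

A matrix argument is regarded as a vector, so each boson has a row index and a column index. Counting the bosons of $\mathrm{coh}(\chi)$ and discarding their row indices leaves

$$\sigma(\chi)=e^{-\operatorname{Tr}\chi^\dagger\chi}\bigoplus_{j\ge0}\big((\chi^\dagger\chi)^T\big)^{\otimes j}/j!.$$

Let $\Gamma(Y)=\bigoplus_jY^{\otimes j}$, restricted to symmetric tensors. For $\|Y\|<1$, $\operatorname{Tr}\Gamma(Y)=1/\det(I-Y)$. An $m\times m$ matrix $K$ with $\|K\|<1$ defines the squeezed state

$$|\mathrm{sq}(K)\rangle=\det(I-KK^\dagger)^{1/2}\exp\Big(\sum_{ij}K_{ij}a_i^\dagger b_j^\dagger\Big)|\mathrm{vac}\rangle .$$

Its marginal on the $a$ modes is $\tau(KK^\dagger)$, where $\tau(Y)=\det(I-Y)\Gamma(Y)$.

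**Lemma 3** (random purification [17–19]). *Let $U$ be a Haar-random unitary of the appropriate size.*

*(a) One channel maps $\sigma(\chi)$ to $\mathbb E_U\,\mathrm{coh}\big(U(\chi^\dagger\chi)^{1/2}\big)$ for every $\chi$ with $k$ columns.*

*(b) For fixed $m,r$, one channel maps $\tau(KK^\dagger)^{\otimes r}$ to $\mathbb E_U\,\mathrm{sq}(KU)^{\otimes r}$ for every $K$.*

*Proof.* In each case the pure state with $U=I$ is bipartite. The two sides are the column and row indices in (a), and the $a$ and $b$ modes in (b). The stated input is its marginal on the first side, and $U$ acts on the second.

Schur–Weyl duality in (a), and $U(m)\times U(r)$ Howe duality in (b), decompose the sides as $\bigoplus_\lambda V_\lambda\otimes P_\lambda$ and $\bigoplus_\lambda W_\lambda\otimes\bar P_\lambda$. The unitary $U$ acts on the $W_\lambda$ through inequivalent irreducible representations. The $P_\lambda$ are inequivalent irreducible representations of the permutation groups in (a), and of $U(r)$ in (b).

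The pure state is invariant under simultaneous permutations in (a), and under conjugate $U(r)$ rotations of the two sides in (b). By Schur's lemma it equals $\bigoplus_\lambda\xi_\lambda\otimes\Phi_\lambda$, with $\xi_\lambda\in V_\lambda\otimes W_\lambda$ and $\Phi_\lambda$ a fixed maximally entangled state.

Put $\omega_\lambda=\operatorname{Tr}_{W_\lambda}|\xi_\lambda\rangle\langle\xi_\lambda|$. The marginal and the Haar average are respectively

$$\bigoplus_\lambda\omega_\lambda\otimes\frac{I}{\dim P_\lambda},\qquad\bigoplus_\lambda\omega_\lambda\otimes\frac{I}{\dim W_\lambda}\otimes|\Phi_\lambda\rangle\langle\Phi_\lambda| .$$

The channel measures $\lambda$, keeps $V_\lambda$, and prepares the remaining factors. ∎

## Appendix B: Sample Complexity Upper Bounds

### B.1 Separate measurements

We prove Proposition 2 for arbitrary input states. Let $\mathbb E_0$ denote expectation when $b$ is uniform and independent of $f$. Under $\mathbb E_0$, the $s_x$ are $(2q+3)$-wise independent uniform fourth roots of unity. For input $\rho$, the true distribution has density

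$$w=\sum_{y,z}\bar s_y\rho_{yz}s_z$$

relative to this one.

*Mean.* For $x\ne0$, $\mathbb E_0[s_x\bar s_0\bar s_ys_z]$ vanishes unless $y=x$ and $z=0$. Thus $\mathbb EX=2\Pi\rho|0\rangle$, which equals $\psi_i$ for the ideal input. Write $\tilde\Psi=\Psi+Z$ and $\tilde\Psi'=\Psi+Z'$.

*Fluctuations.* We claim that every fixed projector $P$ of rank $r$ satisfies

$$\mathbb E\|PZ\|\le C\sqrt{(r+M)/n}.\tag{4}$$

First let $f$ be fully random. For pure $\rho$, expanding the fourth moment gives $\mathbb E_0w^2\le2$, and convexity extends this to mixed $\rho$. For a unit vector $v$, Hoeffding's inequality gives $\Pr_0(|v^\dagger X|>2\ell)\le4e^{-\ell^2/4}$. By Cauchy–Schwarz,

$$\Pr(|v^\dagger X|>2\ell)\le\sqrt8\,e^{-\ell^2/8}.$$

For unit $c$, the quantity $v^\dagger Zc$ is a sum of independent centered variables of this kind, with coefficients $c_i/n$. Its subgaussian norm is at most $C/\sqrt n$. Equation (2) now gives

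$$\big(\mathbb E\operatorname{Tr}[(Z^\dagger PZ)^q]\big)^{1/2q}\le M^{1/2q}\,C\sqrt{(r+M+2q)/n}\le C\sqrt{(r+M)/n}.$$

The trace has degree at most $2q$ in each snapshot and its conjugate. After multiplication by $w$, each monomial involves at most $2q+3$ values of that snapshot's $s$. Its expectation is therefore the same under limited independence. Since $\|PZ\|^{2q}\le\operatorname{Tr}[(Z^\dagger PZ)^q]$, Eq. (4) follows.

*Matrix error.* Let $Q=\Psi S^{-1/2}$, an isometry. For $O\in\{I,\hat H\}$, the corresponding norm in Eq. (1) is at most

$$\gamma^{-1/2}\big(\|Q^\dagger OZ\|+\|Q^\dagger OZ'\|\big)+\gamma^{-1}\|Z^\dagger OZ'\| .$$

Projecting onto the range of $OQ$ in Eq. (4) bounds the first two expected norms by $C\sqrt{M/n}$.

For the last term, let $P_Z$ project onto the range of $OZ$. It has rank at most $M$ and is independent of $Z'$. Conditioning on $Z$ and using $d\ge M$,

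$$\mathbb E\|Z^\dagger OZ'\|\le\mathbb E\big[\|Z\|\,\|P_ZZ'\|\big]\le C\sqrt{d/n}\,\sqrt{M/n}.$$

This proves Proposition 2. ∎

### B.2 Joint measurements

Take $n=4\mu$ copies of each $|\psi_i^R\rangle$, where $\mu=\lceil C_0M/(\gamma\epsilon^2)\rceil$ and $C_0$ is a large constant.

*Conversion to coherent states.* Under the standard identification of $\mathrm{Sym}^{4\mu}(\mathbb C\oplus\mathcal K)$ with $\bigoplus_{j\le4\mu}\mathrm{Sym}^j\mathcal K$, the copies of one reference form $\sum_j\sqrt{B(j)}\,\psi^{\otimes j}$. Here $B$ is the binomial distribution with parameters $(4\mu,1/2)$.

Project onto $j\ge\mu$, which fails with probability at most $e^{-\mu/2}$, and discard $\mu$ tensor factors. The result is the pure state $\sum_{l=0}^{3\mu}\sqrt{P(l)}\,\psi^{\otimes l}$, with $P(l)\propto B(l+\mu)$. Its overlap with $|\mathrm{coh}(\sqrt\mu\psi)\rangle$ is $F=\sum_l\sqrt{P(l)\pi(l)}$, where $\pi$ is Poisson with mean $\mu$.

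The Poisson Poincaré inequality [23] states that $\operatorname{Var}_\pi g\le\mu\,\mathbb E_\pi(g(l+1)-g(l))^2$. For $g=\sqrt{P/\pi}$ it gives

$$1-F^2\le\mu\sum_{l=0}^{3\mu}P(l)(\sqrt{R_l}-1)^2\le\mu\sum_{l=0}^{3\mu}P(l)(R_l-1)^2,\qquad R_l=\frac{(l+1)P(l+1)}{\mu P(l)} .$$

With $h=l-\mu$,

$$R_l-1=\frac{\mu-h-h^2}{\mu(2\mu+h+1)} .$$

The denominator is at least $\mu^2$. The variable $h$ is a centered binomial conditioned on an event of probability at least $1/2$, so $\mathbb E_Ph^4=O(\mu^2)$. Thus $1-F^2=O(1/\mu)$. Doing this for every reference produces $\mathrm{coh}(\sqrt\mu\Psi)$ to trace distance $O(\sqrt{M/\mu})$.

*Compression.* Apply the isometry with blocks $((I\pm\hat H)/2)^{1/2}$. This gives $\mathrm{coh}(\sqrt\mu\chi_+)\otimes\mathrm{coh}(\sqrt\mu\chi_-)$, where $\chi_\pm^\dagger\chi_\pm=(S\pm H)/2$.

Discard the row indices and apply Lemma 3(a) to each factor. The result is $\mathrm{coh}(\sqrt\mu\chi)$ for a random $2M\times M$ matrix satisfying

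$$\chi^\dagger\chi=S,\qquad\chi^\dagger J\chi=H,\qquad J=I\oplus(-I).$$

*Readout.* Heterodyne detection returns $Y=\chi+G/\sqrt\mu$ after rescaling, with $G$ standard Gaussian. Set $\tilde S=Y^\dagger Y$ and $\tilde H=Y^\dagger JY$. Then $\eta\le2\zeta+\zeta^2$, where $\zeta=\|G\|/\sqrt{\gamma\mu}$. Since $\mathbb E\|G\|\le C\sqrt M$, a large enough $C_0$ gives $\eta\le\epsilon/4$ with overall probability at least $2/3$. ∎

### B.3 Hadamard tests

This bound follows Refs. [6, 7]. Use the Hermitian parts of the matrices of sample means. Equation (2) bounds their expected errors in operator norm by $C\sqrt{M/\nu}$. Hence $\mathbb E\eta\le C\gamma^{-1}\sqrt{M/\nu}$, and $\nu=O(M/(\gamma\epsilon)^2)$ suffices. ∎

## Appendix C: Sample Complexity Lower Bounds

### C.1 Reduction to coherent states

Let $k\le M/2$. Fix orthonormal vectors $g_1,\dots,g_{M-k}\in\mathcal K$, a subspace $\mathcal K'$ orthogonal to them, and a Hamiltonian $\hat H$ supported on $\mathcal K'$. Call a matrix $\chi$ with columns $\chi_1,\dots,\chi_k\in\mathcal K'$ *admissible* if $\chi^\dagger\chi\ge I$ and every $\|\chi_i\|\le2$. Let $E(\chi)$ be the lowest generalized eigenvalue of $(\chi^\dagger\hat H\chi,\chi^\dagger\chi)$.

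**Lemma 4.** *Suppose a joint protocol solves the task with $n$ copies per reference, and put $\mu=8\gamma n$. Then a fixed measurement of $\mathrm{coh}(\sqrt\mu\chi)$ estimates $\min\{0,E(\chi)\}$ to error $\epsilon$, with probability at least $2/3-Me^{-n/5}$, for every admissible $\chi$. If the protocol is separate, this measurement is LOCC between the columns.*

*Proof.* **The references.** Use the known vectors $g_j$ together with

$$\psi_i=\frac{g_i+2\sqrt\gamma\,\chi_i}{h_i},\qquad h_i^2=1+4\gamma\|\chi_i\|^2\le2\qquad(i\le k).\tag{5}$$

They span $\operatorname{span}(g_j)\oplus\operatorname{range}\chi$, so $E_1=\min\{0,E(\chi)\}$.

For coefficient vectors $a,b$, put $b_i'=b_i/h_i$, padded with zeros. Then

$$\Big\|\sum_j a_jg_j+\sum_i b_i\psi_i\Big\|^2\ge\|a+b'\|^2+4\gamma\|b'\|^2,$$

while $\|a\|^2+\|b\|^2\le2\|a+b'\|^2+4\|b'\|^2$. Thus $S\ge\gamma I$.

**Plain copies.** Split $\mathrm{coh}(\sqrt\mu\chi_i)$ into $2n$ copies of $\mathrm{coh}(2\sqrt\gamma\chi_i)$. Project each onto at most one boson, and relabel the zero-boson state as $g_i$. This is the "quantum scissors" operation [24].

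On success it produces exactly $\psi_i$. The success probability is $e^{-\lambda}(1+\lambda)\ge2/e$, where $\lambda=4\gamma\|\chi_i\|^2\le1$. By Hoeffding's inequality, fewer than $n$ attempts succeed with probability at most $e^{-n/5}$.

**Vacuum superpositions.** We use a random-phase argument similar to those of Refs. [8, 25]. Replacing $\psi_i$ by $e^{\mathrm i\theta_i}\psi_i$ changes neither the energies nor the spectrum of $S$. It therefore suffices to simulate the protocol averaged over independent uniform phases.

Each laboratory stores $\psi_i^{\otimes n}$ as a stack in $\bigoplus_{l}\mathcal K^{\otimes l}$. It answers a request $(\alpha,\beta)$ with the map

$$v_1\otimes\dots\otimes v_l\ \mapsto\ \alpha|0\rangle\otimes(v_1\otimes\dots\otimes v_l)+\beta\,v_l\otimes(v_1\otimes\dots\otimes v_{l-1}).$$

This is an isometry on $l\ge1$, because $|0\rangle\perp\mathcal K$.

Fix a complete record of outcomes and Kraus operators. With phases $\theta$, the unnormalized final vector of the protocol has the form $\sum_{j}e^{\mathrm i j\cdot\theta}\xi_j$, where $j_i$ counts the non-vacuum branches of reference $i$. In the simulation it is $\sum_j\xi_j\otimes\bigotimes_i\psi_i^{\otimes(n-j_i)}$.

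Stacks of different heights are orthogonal. The phase-averaged protocol and the simulation therefore both give the record probability $\sum_j\|\xi_j\|^2$. All the added operations are local to one column. ∎

A protocol may ignore copies, so it is enough to rule out one value of $n$ in each case below. That value will satisfy $n\ge100M$, which gives $Me^{-n/5}<0.001$.

### C.2 Joint measurements and Hadamard tests

Take $k=\lfloor M/2\rfloor$, $\delta=3\epsilon$, $\mathcal K'=\mathbb C^k\oplus\mathbb C^k$ and $\hat H=I\oplus(-I)$. The two hypotheses are $B_0=0$ and $B_u=-\delta uu^\dagger$, with $u$ uniform. Let $\chi$ have the two blocks

$$\chi_\pm=U_\pm\big((I\pm B)/2\big)^{1/2},$$

where $U_\pm$ are independent Haar unitaries. Then $\chi^\dagger\chi=I$ and $\chi^\dagger\hat H\chi=B$. The matrix $\chi$ is admissible, and the energies under the two hypotheses are $0$ and $-3\epsilon$.

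*Joint measurements.* Suppose $n=\lfloor k/(800\gamma\delta^2)\rfloor$ copies suffice. Our parameter range gives $n\ge100M$. By Lemma 4, the two averaged coherent states can be distinguished with bias greater than $0.3$.

By Lemma 3(a), these states are the images of $\sigma_0$ and $\mathbb E_u\sigma_u$ under one channel. Here $\sigma_0,\sigma_u$ denote $\sigma(\sqrt\mu\chi_+)\otimes\sigma(\sqrt\mu\chi_-)$ for $B=B_0,B_u$. Summing the exponential series gives

$$\begin{aligned}\operatorname{Tr}(\sigma_u\sigma_v\sigma_0^{-1})&=\prod_\pm\exp\Big(\frac\mu2\operatorname{Tr}\big[(I\pm B_u)(I\pm B_v)-(I\pm B_u)-(I\pm B_v)+I\big]\Big)\\&=e^{\mu\operatorname{Tr}B_uB_v}=e^{\mu\delta^2t}.\end{aligned}$$

Since $\mu\delta^2\le k/100$, Eq. (3) bounds the bias by $0.06$, a contradiction. Therefore

$$n_{\rm sep}\ge n_{\rm joint}=\Omega\big(M/(\gamma\epsilon^2)\big).\tag{6}$$

*Hadamard tests.* Use the same $\chi$ in Eq. (5). The only entries that depend on the hypothesis are $\langle\psi_i|\hat H|\psi_j\rangle=\kappa B_{ij}$, with $\kappa=4\gamma/(1+4\gamma)$. They vanish for $B_0$.

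A shot with means $0,x,x'$ under $B_0,B_u,B_v$ contributes the factor $1+xx'\le e^{xx'}$ to the classical second moment. The product over all shots is at most $e^{\nu\kappa^2\delta^2t}$. Equation (3) forces $\nu>k/(100\kappa^2\delta^2)$, so $\nu_{\rm Had}=\Omega(M/(\gamma\epsilon)^2)$. ∎

### C.3 Separate measurements

Put $m=\lfloor M/4\rfloor$, $k=2m$, $r=d-M\ge d/2$ and $\delta=40\epsilon\le1/20$. Let $C_1$ be a large constant. If $r<C_1m/\delta^2$, then $\sqrt{Md}/\epsilon=O(M/\epsilon^2)$, and Eq. (6) already gives the claim.

Otherwise, suppose that a separate protocol succeeds with

$$n=\left\lfloor\frac{\sqrt{mr}}{256\gamma\delta}\right\rfloor .$$

Set $\mu=8\gamma n$ and $p=\mu/r$. For large $C_1$ we have $n\ge100M$ and $p\le1$.

**The two hypotheses.** Let $U\in U(m)$ be Haar-random and $u\in\mathbb C^m$ a uniform unit vector. The hypotheses are

$$A=\delta U\qquad\text{and}\qquad A=\delta(I+uu^\dagger)U .$$

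Define

$$\mathcal A=\begin{pmatrix}0&A\\A^\dagger&0\end{pmatrix},\qquad\Sigma=(I+\mathcal A)(I-p\mathcal A)^{-1}>0 .$$

Given $A$, let $\phi$ be an $r\times k$ matrix with independent rows $z^T$, where $z$ is centered circular complex Gaussian with $\mathbb Ezz^\dagger=\Sigma/r$. Take

$$\mathcal K'=\mathbb C^k\oplus\mathbb C^r,\qquad\hat H=0\oplus(-I),\qquad\chi=\begin{pmatrix}I\\\phi\end{pmatrix}.$$

Then $\chi^\dagger\chi=I+\phi^\dagger\phi$ and $E(\chi)=-\|\phi\|^2/(1+\|\phi\|^2)$.

**The energies differ.** We have $\|\Sigma\|=(1+\|A\|)/(1-p\|A\|)<5/4$. Since $\|A\|$ is $\delta$ or $2\delta$, the two values of $\|\Sigma\|$ differ by at least $\delta$.

Write $\phi=G(\Sigma^T)^{1/2}/\sqrt r$ with $G$ standard Gaussian. For large $C_1$, the singular-value bound of Appendix A.1 gives

$$\big|\|\phi\|^2-\|\Sigma\|\big|\le\delta/4$$

with probability at least $0.99$. On this event $\|\phi\|^2\le2$ and $\chi$ is admissible.

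The possible values of $\|\phi\|^2$ under the two hypotheses are then separated by at least $\delta/2$. Those of $E(\chi)$ are separated by at least $\delta/18>2\epsilon$. Lemma 4 thus gives an LOCC test with bias greater than $0.3$.

The block $I$ of $\chi$ contributes only a known product state, so the test may be regarded as acting on $\mathrm{coh}(\sqrt\mu\phi)$. Averaged over $\phi$, this state is $\rho_A^{\otimes r}$, where $\rho_A=\mathbb E\,\mathrm{coh}(\sqrt\mu z)$ has $2m$ modes. Call the first $m$ modes $a$ and the last $m$ modes $b$.

**Partial transposition.** Write $Q_\rho(w)=\langle\mathrm{coh}(w)|\rho|\mathrm{coh}(w)\rangle$. This function determines $\rho$. The quantum-limited amplifier of gain $1+p$ on $2m$ modes is a channel $\mathcal N$ satisfying [26]

$$Q_{\mathcal N(\rho)}(w)=(1+p)^{-2m}\,Q_\rho\big(w/\sqrt{1+p}\big).\tag{7}$$

**Lemma 5.** *The partial transpose of $\rho_A$ on the $b$ modes, in the number basis, is $\mathcal N(\mathrm{sq}(pA))$.*

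*Proof.* A Gaussian integral gives

$$Q_{\rho_A}(w)=\det(I+p\Sigma)^{-1}\exp\big(-w^\dagger(I+p\Sigma)^{-1}w\big).$$

Our choice of $\Sigma$ makes $(I+p\Sigma)^{-1}=(I-p\mathcal A)/(1+p)$. With $w=(\alpha,\beta)$,

$$Q_{\rho_A}(\alpha,\beta)=\frac{\det(I-p^2AA^\dagger)}{(1+p)^{2m}}\exp\left(-\frac{\|\alpha\|^2+\|\beta\|^2-2p\operatorname{Re}\alpha^\dagger A\beta}{1+p}\right).$$

Partial transposition replaces $\beta$ by $\bar\beta$. On the other hand,

$$Q_{\mathrm{sq}(pA)}(\alpha,\beta)=\det(I-p^2AA^\dagger)\exp\big(-\|\alpha\|^2-\|\beta\|^2+2p\operatorname{Re}\alpha^\dagger A\bar\beta\big).$$

Equation (7) completes the proof. ∎

Complex-conjugating all operations in the $b$ laboratories turns our test into another valid test. Its statistics on the partially transposed state equal those of the original test on $\rho_A^{\otimes r}$.

The channel $\mathcal N$ does not depend on $A$. The bias is therefore at most the trace distance between the two averages of $\mathrm{sq}(pA)^{\otimes r}$. By Lemma 3(b), this is at most the trace distance between

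$$\tau(Y_0)^{\otimes r}\qquad\text{and}\qquad\mathbb E_u\,\tau(Y_u)^{\otimes r},$$

where $Y_0=yI$, $Y_u=y(I+3uu^\dagger)$ and $y=p^2\delta^2\le1/400$.

**Final result.** Since $\Gamma$ is multiplicative,

$$\operatorname{Tr}\big[\tau(Y_u)\tau(Y_v)\tau(Y_0)^{-1}\big]=\frac{\det(I-Y_u)\det(I-Y_v)}{\det(I-Y_0)\det(I-Y_uY_v/y)} .$$

On a two-dimensional space containing $u$ and $v$, the matrix $(I+3uu^\dagger)(I+3vv^\dagger)$ has trace $8+9t$ and determinant $16$. It is the identity on the orthogonal complement. Hence

$$\det(I-Y_uY_v/y)=(1-y)^{m-2}\big[(1-4y)^2-9yt\big].$$

This also holds for $m=1$, where $t=1$ and both sides equal $1-16y$. Using $\det(I-Y_u)=(1-y)^{m-1}(1-4y)$, we obtain

$$\operatorname{Tr}\big[\tau(Y_u)\tau(Y_v)\tau(Y_0)^{-1}\big]=\left(1-\frac{9yt}{(1-4y)^2}\right)^{-1}\le e^{10yt}.$$

For $r$ copies the bound is $e^{10ryt}$, and

$$10ry=\frac{10\mu^2\delta^2}{r}\le\frac{10m}{1024}<\frac m{100}.$$

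Equation (3), in dimension $m$, bounds the bias by $0.06$. This contradicts the bias $0.3$ found above, so $n_{\rm sep}=\Omega\big(\sqrt{Md}/(\gamma\epsilon)\big)$. Together with Eq. (6), this completes the proof of Theorem 1. ∎
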